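# The optimal convergence factor for a restarted GMRES under Zítko's condition

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study GMRES(m) for non-singular matrices $A$ such that the equations $z^HA^jz=0$, $j=1,\dots,s$, have no common solution on the unit sphere. Zítko proved that $s$ steps then multiply the residual norm by at most $(1-\delta^2)^{1/2}$, with an explicit $\delta>0$. Under the same assumption we prove that $2s$ steps multiply it by at most $1-\delta$. For $\delta<1$ and every $m\ge s$ we also prove that some polynomial $p$ of degree at most $m$, with $p(0)=1$, satisfies $\|p(A)\|\le K\gamma^{\lfloor m/s\rfloor}$. Here $\gamma=\gamma(\delta)$ is the factor of Beckermann, Goreinov and Tyrtyshnikov, and the large constant $K$ depends only on $s$ and $\delta$. No polynomial in $A$ is assumed to have a definite Hermitian part. The factors $1-\delta$ and $\gamma$ are best possible on the class of matrices with given $s$ and $\delta$. In particular, the worst-case number of iterations falls from order $s\delta^{-2}$ to the optimal order $s\delta^{-1}$ exactly when the restart reaches $2s$.

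KEY WORDS: restarted GMRES; convergence factor; stagnation; ideal GMRES

## 1. INTRODUCTION

Let the system

$$Ax=b \tag{1.1}$$

with a non-singular matrix $A\in\mathbb C^{n\times n}$ be solved by the GMRES method [1]. After $m$ steps the residual $r_m$ has the least norm among all vectors $p(A)r_0$, where $p(0)=1$ and $p$ belongs to $\Pi_m$, the set of polynomials of degree at most $m$. The method GMRES(m) repeats such cycles of $m$ steps. We write $r^{(i)}$ for its residual after $i$ cycles.

Zítko [2, Theorem 2.1] proved that GMRES(s) converges from every initial approximation under the condition

$$\text{the system } z^HA^jz=0,\quad j=1,\dots,s,\quad\text{has no solution with } \|z\|=1. \tag{1.2}$$

His estimate is

$$\|r^{(i)}\|\le q_s^{i/2}\|r_0\|,\qquad q_s=1-\min_{\|z\|=1}\sum_{j=1}^s|z^HA^jz|^2\Big/\sum_{j=1}^s\|A^j\|^2. \tag{1.3}$$

For $s=1$ it contains the estimate of Elman [3]. Extensions to augmented methods are given in Reference [4], and the system in (1.2) is investigated in References [5, 6]. Condition (1.2) cannot be weakened, because GMRES(s) stagnates forever if $r_0$ solves that system. What can be improved is the conclusion (1.3).

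More is known under a stronger assumption. Suppose that one polynomial $q\in\Pi_s$ with $q(0)=0$ gives a matrix $B=q(A)$ such that

$$\|B\|\le1,\qquad (B+B^H)/2\ge\delta I,\qquad 0<\delta<1. \tag{1.4}$$

Assumptions of this type are used by Grcar [7], in Reference [2, Theorem 2.2], and by Simoncini and Szyld [8]. Put

$$\delta=\cos\beta,\quad 0<\beta<\pi/2,\qquad \gamma=2\sin\frac{\pi\beta}{4\pi-2\beta}. \tag{1.5}$$

The theorem of Beckermann, Goreinov and Tyrtyshnikov [9], with the constant of Beckermann [10], can be applied to $B$. It gives

$$\|r_{ks}\|\le(2+\gamma)\gamma^k\|r_0\|. \tag{1.6}$$

Since $\gamma=1-4\delta/(3\sqrt3)+O(\delta^2)$, the gain per $s$ steps is of order $\delta$, whereas Elman's estimate gives order $\delta^2$. Under (1.4), a gain of order $\delta$ is also known for the extragradient method, which uses a quadratic polynomial in $B$; see References [11, 12].

These results do not cover condition (1.2). Faber, Joubert, Knill and Manteuffel [13] found real matrices for which GMRES(s) always converges although $\|p(A)\|\ge1$ for all $p\in\Pi_s$ with $p(0)=1$; see also Toh [14]. For such matrices the field of values of every admissible $q(A)$ contains the origin. Hence neither (1.6) nor Crouzeix's inequality, now known with the constant 2 (see Reference [15]), gives a convergent bound when applied to $q(A)$. The bounds in References [16, 17] do admit the origin in the field of values, but they require other information about $A$.

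We therefore ask what rate follows from (1.2) alone. Let $\delta=(1-q_s)^{1/2}$, and leave aside the trivial case $q_s=0$. We prove that

$$\|r_{2s}\|\le(1-\delta)\|r_0\|,\qquad \min_{p\in\Pi_m,\ p(0)=1}\|p(A)\|\le K(s,\delta)\,\gamma^{\lfloor m/s\rfloor}. \tag{1.7}$$

For the same $2s$ iterations, (1.3) gives only the factor $1-\delta^2$. The second estimate shows that the factor $\gamma$ does not need assumption (1.4). Its constant depends neither on $n$ nor on any condition number. Both estimates remain valid with a number $\delta_s(A)\ge(1-q_s)^{1/2}$ defined below.

Section 2 contains the first estimate and Section 3 the second. In Section 4 we show that both factors are optimal and discuss the choice of the restart. Section 5 contains additional observations.

Throughout, $1\le s<n$. The field $\mathbb F$ is $\mathbb C$, but if $A$ and $r_0$ are real we may take $\mathbb F=\mathbb R$. Then (1.2) is required only for real vectors, as in Reference [2, Remark 3]. We use the following notation.

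- $S_n$ is the unit sphere in $\mathbb F^n$.
- $\mathcal A_s$ is the span of $A,A^2,\dots,A^s$ over $\mathbb F$.
- $\mathcal Q=\{C\in\mathcal A_s:\|C\|\le1\}$.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $\mathbf i=\sqrt{-1}$.

Arithmetic is exact. Nothing is assumed about the dimensions of the Krylov subspaces.

## 2. NEW ESTIMATE OF THE NORM $\|r_m\|$

We measure condition (1.2) by the number

$$\delta_s(A)=\min_{z\in S_n}\ \max_{C\in\mathcal Q}|z^HCz|\le1. \tag{2.1}$$

In contrast with (1.4), the matrix $C$ may depend on $z$.

For $z\in S_n$ put $d_j=z^HA^jz$ and $C=\sum_j\bar d_jA^j$. Then $z^HCz=\|d\|^2$ and $\|C\|\le\|d\|\,(\sum_j\|A^j\|^2)^{1/2}$. Therefore

$$\delta_s(A)\ge(1-q_s)^{1/2}. \tag{2.2}$$

In particular, $\delta_s(A)>0$ if and only if (1.2) holds.

Let $0<\delta\le\delta_s(A)$, and put $\mathcal L_j=\operatorname{span}\{Ar_0,\dots,A^jr_0\}$. Within one cycle we have $r_j\in r_0+\mathcal L_j$ and $r_j\perp\mathcal L_j$. Consequently

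$$r_j^Hr_l=\|r_j\|^2\quad(l\le j),\qquad Cr_j\in\mathcal L_{j+s}\quad(C\in\mathcal A_s). \tag{2.3}$$

Suppose that $r_j\ne0$, and choose $C\in\mathcal Q$ with $|r_j^HCr_j|\ge\delta\|r_j\|^2$. By (2.3),

$$r_j^HCr_j=(r_j-r_{j+s})^HCr_j,\qquad \|r_j-r_{j+s}\|^2=\|r_j\|^2-\|r_{j+s}\|^2.$$

This gives the estimate of Elman's type

$$\|r_{j+s}\|\le(1-\delta^2)^{1/2}\|r_j\|. \tag{2.4}$$

If $j\ge s$, we can also use the preceding $s$ steps. Put

$$\sigma=\|r_j\|/\|r_{j-s}\|,\qquad \sigma'=\|r_{j+s}\|/\|r_j\|.$$

The vector $Cr_{j-s}$ lies in $\mathcal L_j$, so it is orthogonal to both $r_j$ and $r_{j+s}$. Hence

$$r_j^HCr_j=(r_j-r_{j+s})^H\,C\,(r_j-\sigma^2r_{j-s}).$$

By (2.3), $\|r_j-\sigma^2r_{j-s}\|^2=(1-\sigma^2)\|r_j\|^2$. It follows that

$$\delta\le\big((1-\sigma^2)(1-\sigma'^2)\big)^{1/2}\le1-\sigma\sigma'. \tag{2.5}$$

Thus slow progress in one group of $s$ steps forces faster progress in the next.

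**Theorem 2.1.** *Let $0<\delta\le\delta_s(A)$, $m\ge s$ and $k=\lfloor m/s\rfloor$. Define*

$$\tau_k=\begin{cases}(1-\delta)^{k/2},&k\text{ even},\\ (1-\delta)^{(k-1)/2}(1-\delta^2)^{1/2},&k\text{ odd}.\end{cases}$$

*Then GMRES(m) satisfies $\|r^{(i)}\|\le\tau_k^i\|r_0\|$ for all $r_0\in\mathbb F^n$ and all $i\ge1$. In particular, under condition (1.2), GMRES(2s) satisfies*

$$\|r^{(i)}\|\le\big(1-\sqrt{1-q_s}\,\big)^i\|r_0\|. \tag{2.6}$$

*Proof*

Inequality (2.5) says that $\|r_{j+s}\|\le(1-\delta)\|r_{j-s}\|$. This inequality and (2.4) are trivial when $r_j=0$. We apply it to consecutive groups of $2s$ steps, and use (2.4) once if $k$ is odd. This gives $\|r_m\|\le\|r_{ks}\|\le\tau_k\|r_0\|$. The bound does not depend on $r_0$, so it holds in every cycle. Finally, (2.6) follows from (2.2). ∎

## 3. NEW ESTIMATE OF THE NORM $\|p(A)\|$

In this section $0<\delta<1$ and $\delta\le\delta_s(A)$, and $\beta,\gamma$ are given by (1.5). We first find a matrix $B\in\mathcal Q$ that satisfies (1.4) on a subspace of codimension $s$. This matrix may be singular. We then use the other matrices of $\mathcal Q$ to cancel the unwanted poles of its resolvent. The estimate will follow from Jensen's formula.

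As in Reference [9], we work with the set

$$L=\{w\in\mathbb C:|w|\le1,\ \operatorname{Re}w\ge\delta\}$$

and its complement $\Omega=(\mathbb C\cup\{\infty\})\setminus L$. There is a conformal map $\psi$ of the unit disc onto $\Omega$ such that

$$\psi(0)=0,\qquad\psi(\gamma)=\infty. \tag{3.1}$$

Indeed, $(w-e^{\mathbf i\beta})/(w-e^{-\mathbf i\beta})$ maps $\Omega$ onto the sector $\beta-\pi<\arg<\pi$. It sends $\infty$ to $1$ and $0$ to $e^{2\mathbf i\beta}$. The power with exponent $\lambda=\pi/(2\pi-\beta)$ maps the sector onto a half-plane. There the two image points have the pseudo-hyperbolic distance

$$\frac{\sin\lambda\beta}{\sin\lambda(\pi-\beta)}=2\sin\frac{\lambda\beta}2=\gamma.$$

The function $u\mapsto\delta+\frac12(u-1/u)\sin\beta$ maps the unit disc conformally onto the complement of the chord of $L$, a domain containing $\Omega$. It sends $0$ to $\infty$ and $\tan(\beta/2)$ to $0$. The Schwarz–Pick lemma therefore gives

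$$\gamma\ge\tan(\beta/2)\ge1-\delta. \tag{3.2}$$

Results like the next lemma belong to the topological theory of quadratic inequalities; see Agrachev and Lerario [18]. We prove directly the version that we need.

**Lemma 3.1.** *There is $B\in\mathcal Q$ such that $(B+B^H)/2$ has at most $s$ eigenvalues smaller than $\delta$, counted with multiplicity.*

*Proof*

For $C\in\mathcal Q$ put $H(C)=(C+C^H)/2-\delta I$. Let $N(C)\ge0$ be the negative part of $H(C)$. The matrix $-N(C)$ is the projection of $H(C)$, in the Frobenius norm, onto the convex cone of negative semidefinite matrices. Hence

$$\|N(C)-N(C')\|_F\le\|C-C'\|_F.$$

Suppose that $\operatorname{rank}N(C)\ge s+1$ for all $C\in\mathcal Q$. By compactness there is $c>0$ such that every $N(C)$ has $s+1$ eigenvalues not smaller than $c$. We claim that some $v\in\mathbb F^n$ satisfies $N(C)v\ne0$ for all $C\in\mathcal Q$.

Let $d=\dim_{\mathbb R}\mathbb F$. The set $\mathcal Q$ can be covered by $O(\varepsilon^{-ds})$ Frobenius balls of radius $\varepsilon$ with centres $C_j\in\mathcal Q$. If $\|v\|\le1$ and $N(C)v=0$ for some $C$, then $\|N(C_j)v\|\le\varepsilon$ for some $j$. In that case $s+1$ coordinates of $v$ in an orthonormal eigenbasis of $N(C_j)$ have modulus at most $\varepsilon/c$. All such vectors $v$ lie in a set of measure

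$$O(\varepsilon^{-ds})\,O(\varepsilon^{d(s+1)})=O(\varepsilon^d).$$

Letting $\varepsilon\to0$ proves the claim.

The vector $y(C)=N(C)v$ is non-zero, depends continuously on $C$, and satisfies

$$y(C)^HH(C)y(C)=-v^HN(C)^3v<0. \tag{3.3}$$

Define

$$\Phi(C)=\{C'\in\mathcal Q:\ y(C)^HH(C')y(C)\ge0\}.$$

This set is convex. It is non-empty by (2.1), because $\mathcal Q$ is invariant under multiplication by scalars of modulus one from $\mathbb F$. The graph of $\Phi$ is closed, and $\mathcal Q$ is compact and convex. Kakutani's fixed point theorem gives $C\in\Phi(C)$, which contradicts (3.3). ∎

Fix such a matrix $B$. Let $(E,V)$ be a unitary matrix over $\mathbb F$ whose columns are eigenvectors of $(B+B^H)/2$, where the $s$ columns of $E$ belong to the $s$ smallest eigenvalues. The complex field of values of $B_V=V^HBV$ lies in $L$. Hence

$$R(w)=V(wI-B_V)^{-1}V^H,\qquad D(w)=E^H\big(I+BR(w)\big)$$

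are analytic in $\Omega$, and so is $wR(w)$. We have

$$I=(wI-B)R(w)+ED(w), \tag{3.4}$$

as is seen on multiplying from the left by $V^H$ and by $E^H$. Since $R(0)E=0$ and $R(0)BV=-V$, we also have

$$D(0)E=I,\qquad D(0)BV=0,\qquad\|R(0)\|\le1/\delta,\qquad\|D(0)\|\le2/\delta. \tag{3.5}$$

Choose $B_1,\dots,B_s\in\mathcal Q$ so that every $C\in\mathcal Q$ has the form $\sum_ic_iB_i$ with $|c_i|\le1$. This is Auerbach's construction: take a basis of $\mathcal A_s$ in $\mathcal Q$ whose determinant has maximal modulus, use Cramer's rule, and add zero matrices if $\dim\mathcal A_s<s$.

**Lemma 3.2.** *Put $\eta=3s^{3/2}/\delta^2$. There are $G_1,\dots,G_s\in\mathbb F^{s\times s}$ with $\sum_i\|G_i\|\le\eta$ such that the matrix $W=\sum_iB_iEG_i$ satisfies $D(0)W=I$.*

*Proof*

Let $a\in\mathbb F^{1\times s}$ be a unit row vector. Put $\ell=aD(0)$ and $\mu=\max_{C\in\mathcal Q}\|\ell CE\|$. By (3.5), $\|\ell\|\ge1$ and $\|\ell B\|=\|\ell BE\|\le\mu$.

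Every $C\in\mathcal Q$ commutes with $B$. Thus (3.4) at $w=0$ gives

$$\ell C=-\ell BCR(0)+\ell CED(0),$$

and so $\|\ell C\|\le3\mu/\delta$. On the other hand, (2.1) with $z=\ell^H/\|\ell\|$ provides $C\in\mathcal Q$ with $\|\ell C\|\ge\delta$. Therefore $\mu\ge\delta^2/3$.

Let $P=(D(0)B_1E,\dots,D(0)B_sE)\in\mathbb F^{s\times s^2}$. Then

$$\mu\le\sum_i\|\ell B_iE\|\le\sqrt s\,\|aP\|.$$

Since $a$ was arbitrary, $P$ has a right inverse of norm at most $3\sqrt s/\delta^2$. We take its $s\times s$ blocks as the matrices $G_i$. ∎

The next step adapts the determinant argument from the proof of the Cayley–Hamilton theorem. For $t=(t_1,\dots,t_s)$ put

$$M(w,t)=D(w)W-\sum_{i=1}^st_iG_i,\qquad\chi(w,t)=\det M(w,t),$$

and let $\chi_{jl}(w,t)$ be the entries of the adjugate of $M(w,t)$. These are polynomials in $t$ of degree at most $s$, with coefficients analytic in $\Omega$. By Lemma 3.2,

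$$\chi(0,0)=1. \tag{3.6}$$

We may substitute the commuting matrices $\mathbf B=(B_1,\dots,B_s)$ for $t$. Denote by $W_j$ and $E_j$ the columns of $W$ and $E$, and by $D_l(w)$ the rows of $D(w)$. Define

$$Z(w)=\chi(w,\mathbf B)R(w)-\sum_{j,l=1}^s\chi_{jl}(w,\mathbf B)R(w)W_jD_l(w). \tag{3.7}$$

Both $Z(w)$ and $wZ(w)$ are analytic in $\Omega$.

**Lemma 3.3.** *For every finite $w\in\Omega$ we have $(wI-B)Z(w)=\chi(w,\mathbf B)$.*

*Proof*

We have $W_j=\sum_h\sum_i(G_i)_{hj}B_iE_h$. Applying (3.4) to this vector gives

$$(wI-B)R(w)W_j=-\sum_hM_{hj}(w,\mathbf B)E_h.$$

All polynomials in $\mathbf B$ commute with each other and with $B$. Multiplying by $\chi_{jl}(w,\mathbf B)$, summing over $j$ and using the adjugate identity, we obtain

$$(wI-B)\sum_j\chi_{jl}(w,\mathbf B)R(w)W_j=-\chi(w,\mathbf B)E_l.$$

Hence $(wI-B)Z(w)=\chi(w,\mathbf B)\,[(wI-B)R(w)+ED(w)]$, and (3.4) completes the proof. ∎

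The norm of $R(w)$ may be unbounded near $L$, so we estimate mean values instead. Put

$$\zeta=(1+\delta)/2,\qquad\omega=2/(1-\delta),\qquad T(w)=(w-\zeta)R(w).$$

The disc with centre $\zeta$ and radius $1/\omega$ lies in $L$. Therefore

$$|w-\zeta|^{-1}\le\omega,\qquad |w|\,|w-\zeta|^{-1}\le2\omega\qquad(w\in\Omega). \tag{3.8}$$

For a fixed $\varrho\in(\gamma,1)$ and a function $h$ on $\Omega$ we write

$$\langle h\rangle=\frac1{2\pi}\int_0^{2\pi}h\big(\psi(\varrho e^{\mathbf i\vartheta})\big)\,d\vartheta.$$

The following lemma rests on the classical argument of Kolmogorov and Smirnov for fractional powers; see Reference [19].

**Lemma 3.4.** *Let $X,Y$ be complex matrices with $n$ rows, and let $c=(\|X\|_F\|Y\|_F/\delta)^{1/4}$. Then*

$$\big\langle|\operatorname{tr}(Y^HTX)|^{1/4}\big\rangle\le4\sqrt2\,c,\qquad\big\langle\|Y^HTX\|_F^{1/4}\big\rangle\le7c.$$

*In the first inequality $X$ and $Y$ are assumed to have the same number of columns.*

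*Proof*

First consider $h(w)=\operatorname{tr}(X^HT(w)X)$. If $V^HX=0$, then $h=0$. Otherwise $h(\infty)=\|V^HX\|_F^2>0$. For finite $w\in\Omega$ put $U=(wI-B_V)^{-1}V^HX\neq0$. Then

$$h(w)=\|U\|_F^2\,(w-\zeta)\,\overline{(w-\xi)},\qquad\xi=\operatorname{tr}(U^HB_VU)/\|U\|_F^2.$$

Since $L$ is convex, it contains $\xi$ and the segment $[\zeta,\xi]$. Thus $w$ is not on this segment, which means that $h(w)\notin(-\infty,0]$. The principal root $h^{1/4}$ is therefore analytic in $\Omega$, and $|h|^{1/4}\le\sqrt2\operatorname{Re}h^{1/4}$. By the mean value property and (3.5),

$$\langle|h|^{1/4}\rangle\le\sqrt2\,|h(0)|^{1/4}\le\sqrt2\,(\|X\|_F^2/\delta)^{1/4}.$$

For the first inequality we may assume that $\|X\|_F=\|Y\|_F=1$. With $X_l=(X+\mathbf i^lY)/2$ we have $\|X_l\|_F\le1$ and

$$\operatorname{tr}(Y^HTX)=\sum_{l=0}^3\mathbf i^l\operatorname{tr}(X_l^HTX_l).$$

The inequality follows from the subadditivity of $x^{1/4}$.

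For the second inequality let $g,g'$ be independent standard complex Gaussian vectors, and let $\mathsf E$ denote expectation. Every matrix $J$ satisfies

$$\mathsf E|g^HJg'|^{1/4}=\Gamma(9/8)\,\mathsf E\|Jg'\|^{1/4}\ge\Gamma(9/8)^2\|J\|_F^{1/4}.$$

The last step uses the singular value decomposition and the concavity of $x^{1/8}$. We apply the first inequality to the vectors $Xg'$ and $Yg$ and take expectations. It remains to note that $\mathsf E\|Xg'\|^{1/4}\le\|X\|_F^{1/4}$, that the same holds for $Y$, and that $4\sqrt2/\Gamma(9/8)^2<7$. ∎

We can now prove the main theorem.

**Theorem 3.1.** *Let $0<\delta<1$ and $\delta\le\delta_s(A)$, and let $\gamma$ be given by (1.5). For every $m\ge s$ there is $p\in\Pi_m$, with coefficients in $\mathbb F$ and $p(0)=1$, such that*

$$\|p(A)\|\le K\gamma^k,\qquad k=\lfloor m/s\rfloor,\qquad K=\Big(\frac{75s}{\delta(1-\delta)}\Big)^{4s+4}. \tag{3.9}$$

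*Consequently GMRES(m) satisfies $\|r^{(i)}\|\le\big(\min\{\tau_k,K\gamma^k\}\big)^i\|r_0\|$ for all $r_0\in\mathbb F^n$.*

*Proof*

If $k<s$, then $K\gamma^k\ge1$ by (3.2), and $p=1$ suffices. So let $k\ge s$.

Let $\varphi\le1$ be the minimum of $\|p(A)\|$ over complex $p\in\Pi_m$ with $p(0)=1$. For real $A$, replacing the coefficients by their real parts does not increase the norm. It is therefore enough to estimate $\varphi$, and we may assume that $\varphi>0$.

The number $\varphi$ is the distance from $I$ to the complex span of $A,\dots,A^m$. By the Hahn–Banach theorem there is a linear functional $\Lambda$ of norm one on $\mathbb C^{n\times n}$ with

$$\Lambda(I)=\varphi,\qquad\Lambda(A^j)=0\quad(1\le j\le m).$$

The nuclear norm is dual to the spectral norm. Hence the singular value decomposition gives matrices $X,Y$ with $\|X\|_F=\|Y\|_F=1$ and $\Lambda(J)=\operatorname{tr}(Y^HJX)$ for all $J$. The function

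$$f(w)=\varphi\,\chi(w,0)-w\,\Lambda(Z(w))$$

is analytic in $\Omega$, and $f(0)=\varphi$ by (3.6).

We first show that $f$ has a zero of high order at infinity. Write $\chi(w,t)=\sum_{|\alpha|\le s}c_\alpha(w)t^\alpha$ in multi-index notation. For $|w|>1$, Lemma 3.3 gives

$$w\,\Lambda(Z(w))=\sum_{|\alpha|\le s}\ \sum_{j\ge0}c_\alpha(w)\,w^{-j}\Lambda(\mathbf B^\alpha B^j).$$

The term with $\alpha=0$ and $j=0$ equals $\varphi\chi(w,0)$. The terms with $1\le|\alpha|+j\le k$ vanish, because then $\mathbf B^\alpha B^j\in\mathcal A_m$. In all other terms $j\ge k-s+1$. Thus $f\circ\psi$ has a zero of order at least $k-s+1$ at $\gamma$, and Jensen's formula yields

$$\varphi\le(\gamma/\varrho)^{k-s+1}\exp\langle\log|f|\rangle. \tag{3.10}$$

We next estimate $|f|$. Put $\widetilde W=W/\eta$, so that $\|\widetilde W\|\le1$, and define

$$a_1(w)=1+\big\|E^HBT(w)(\widetilde W,X)\big\|_F,$$

$$a_2(w)=1+\sum_{|\alpha|\le s}\Big(\big|\operatorname{tr}(Y^H\mathbf B^\alpha T(w)X)\big|+\big\|Y^H\mathbf B^\alpha T(w)\widetilde W\big\|_F\Big).$$

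Call the sum of the moduli of the coefficients of a polynomial in $t$ its length. The length is submultiplicative. By (3.8), and because $\omega\ge2$, each entry of $M(w,t)$ has length at most

$$2\eta+\eta\omega(a_1-1)\le\eta\omega a_1.$$

Hence $\chi$ has length at most $s!\,(\eta\omega a_1)^s$, and each $\chi_{jl}$ has length at most $(s-1)!\,(\eta\omega a_1)^{s-1}$. Similarly, $\|D_lX\|\le\omega a_1$. For $|\alpha|\le s$ we obtain from (3.8)

$$|w\,\Lambda(\mathbf B^\alpha R)|\le2\omega(a_2-1),$$

$$|w\,\Lambda(\mathbf B^\alpha RW_jD_l)|\le|w|\,\|Y^H\mathbf B^\alpha RW_j\|\,\|D_lX\|\le2\omega(a_2-1)\,\eta\omega a_1.$$

We insert these bounds into (3.7) and use $s!+s^2(s-1)!=(s+1)!$. Together with $|\varphi\chi(w,0)|\le s!\,(\eta\omega a_1)^s$, this gives

$$|f|\le2\omega\,(s+1)!\,(\eta\omega a_1)^s\,a_2. \tag{3.11}$$

There are at most $4^s$ multi-indices $\alpha$. Moreover $\|\mathbf B^\alpha\|\le1$, $\|B^HE\|_F\le\sqrt s$ and $\|\widetilde W\|_F\le\sqrt s$. Lemma 3.4 therefore gives

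$$\langle a_1^{1/4}\rangle\le8\,(2s/\delta)^{1/4},\qquad\langle a_2^{1/4}\rangle\le15\cdot4^s(s/\delta)^{1/4}.$$

By the concavity of the logarithm, $\exp\langle\log a_j\rangle\le\langle a_j^{1/4}\rangle^4$. Since $(s+1)!\le(2s)^s$, Inequality (3.11) implies

$$\exp\langle\log|f|\rangle\le\frac{4\cdot15^4\,s}{\delta(1-\delta)}\Big(\frac{3\cdot2^{23}s^{7/2}}{\delta^3(1-\delta)}\Big)^s\le\Big(\frac{(75s)^4}{\delta^3(1-\delta)}\Big)^{s+1}.$$

This bound does not depend on $\varrho$. We let $\varrho\to1$ in (3.10) and use $\gamma^{1-s}\le(1-\delta)^{1-s}$, which follows from (3.2). This proves (3.9). The last statement follows from $\|r_m\|\le\|p(A)\|\,\|r_0\|$ and Theorem 2.1. ∎

## 4. DISCUSSION OF THE ESTIMATES

The factors obtained above cannot be improved, even for real normal matrices.

**Theorem 4.1.** *Let $s,k\ge1$ and $0<\delta<1$. Let $\rho=\gamma^k$; for $k=1$ and $k=2$ one may also take $\rho=\tau_k$. There are a real normal non-singular matrix $A$ with $\delta_s(A)\ge\delta$ and a real vector $r_0\ne0$ such that, whenever $\lfloor m/s\rfloor=k$, GMRES(m) satisfies*

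$$\|r^{(i)}\|\ge\rho^i\|r_0\|\qquad\text{for all }i\ge1.$$

*Proof*

We first find a finitely supported probability measure $\mu$ on $L$, invariant under complex conjugation, such that

$$\int|p|^2d\mu\ge\rho^2\qquad\text{for all }p\in\Pi_k\text{ with }p(0)=1. \tag{4.1}$$

(i) Let $k=1$ and $\rho=\tau_1$. We give the weight $1/2$ to each of the points $e^{\pm\mathbf i\beta}$. Then

$$\int|1-cw|^2d\mu=1-2\delta\operatorname{Re}c+|c|^2\ge1-\delta^2.$$

(ii) Let $k=2$ and $\rho=\tau_2$. We give the points $\delta,e^{\mathbf i\beta},e^{-\mathbf i\beta}$ weights proportional to $1,\delta/2,\delta/2$. The values at zero of the Lagrange polynomials for these nodes have these three moduli, divided by $1-\delta^2$. Hence

$$1=p(0)\le\frac{1+\delta}{1-\delta^2}\int|p|\,d\mu,$$

and (4.1) follows from the Cauchy–Schwarz inequality.

(iii) Let $\rho=\gamma^k$. We use the Bernstein–Walsh argument, which also underlies the lower bound in Reference [9]. The map $\psi$ extends continuously to the unit circle. The function

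$$p(\psi(u))\Big(\frac{u-\gamma}{1-\gamma u}\Big)^k$$

is analytic in the unit disc, and its modulus at zero is $\gamma^k$. Thus (4.1) holds for the image under $\psi$ of the normalized arc length. By Carathéodory's theorem on convex hulls, some finitely supported probability measure on $L$ has the same moments $\int w^j\bar w^l\,d\mu$ for $j,l\le k$. Averaging this measure with its conjugate preserves (4.1).

Now let $\mu$ have nodes $w_j$ and weights $\mu_j$. Let $A$ be the diagonal matrix whose entries are all the $s$th roots of all the $w_j$. Let the component of $r_0$ at each root of $w_j$ be $(\mu_j/s)^{1/2}$, so that $\|r_0\|=1$. Conjugate entries have equal weights, so a unitary change of basis makes both $A$ and $r_0$ real. The matrix $B=A^s$ satisfies (1.4), and hence $\delta_s(A)\ge\delta$ for either field.

Write $p\in\Pi_m$ with $p(0)=1$ as $p(z)=\sum_{l=0}^{s-1}z^lp_l(z^s)$. Then $p_0\in\Pi_k$ and $p_0(0)=1$. Summation over the roots of unity gives

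$$\|p(A)r_0\|^2=\sum_j\mu_j\sum_{l=0}^{s-1}|w_j|^{2l/s}|p_l(w_j)|^2\ge\int|p_0|^2d\mu\ge\rho^2.$$

This proves the assertion for the first cycle.

For normal matrices the reduction factors of successive cycles cannot decrease, as was shown by Vecharynski and Langou [20]. Indeed, if $r$, $r'$ and $r''=p(A)r'$ are residuals at successive restarts, then

$$\|r'\|^2=r'^Hp(A)r\le\|p(A)^Hr'\|\,\|r\|=\|r''\|\,\|r\|.$$

The assertion therefore holds for all $i$. ∎

*Remark 1*

The factors are also optimal when they are expressed through Zítko's quotient $q_s$. For the matrices just constructed, $\|A\|\le1$ and $|z^HA^sz|\ge\delta$ on $S_n$. Replacing $A$ by $cA$ with $c>0$ does not change the residuals, and gives

$$1-q_s\ge\delta^2c^{2s}\Big/\sum_{j=1}^sc^{2j}.$$

The right-hand side tends to $\delta^2$ as $c\to\infty$.

Let $\rho_m(s,\delta)$ be the supremum of $\|r_m\|/\|r_0\|$ over all orders $n$, all matrices with $\delta_s(A)\ge\delta$ and all non-zero $r_0\in\mathbb F^n$. The three theorems give the following description of this quantity.

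**Corollary 4.1.** *Let $0<\delta<1$, $m\ge s$ and $k=\lfloor m/s\rfloor$. Then*

$$\rho_m(s,\delta)=\begin{cases}(1-\delta^2)^{1/2},&s\le m<2s,\\ 1-\delta,&2s\le m<3s,\end{cases}$$

*and in all cases $\gamma^k\le\rho_m(s,\delta)\le\min\{\tau_k,K\gamma^k\}$. In particular,*

$$\lim_{m\to\infty}\rho_m(s,\delta)^{1/m}=\gamma^{1/s}.$$

We turn to the choice of the restart. Suppose that the residual norm is to be reduced by a factor $\varepsilon\in(0,1)$, and that only $\delta_s(A)\ge\delta$ is known.

- If $s\le m<2s$, the worst case requires $\lceil2\log\varepsilon/\log(1-\delta^2)\rceil$ cycles. For small $\delta$ this means order $s\delta^{-2}\log(1/\varepsilon)$ iterations.
- If $m=2s$, then $2s\lceil\log\varepsilon/\log(1-\delta)\rceil$ iterations always suffice. This is of order $s\delta^{-1}\log(1/\varepsilon)$.
- Even without restarts, the worst case requires at least $s\log\varepsilon/\log\gamma$ iterations. By (3.2), this is at least $s\log\varepsilon/\log(1-\delta)$.

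Apart from rounding to whole cycles, no restart improves the worst-case count of GMRES(2s) by more than a factor of two. As $\delta\to0$, the ratio of the last two counts tends to $8/(3\sqrt3)\approx1.54$.

For example, let $(1-q_s)^{1/2}=10^{-3}$ and $\varepsilon=10^{-6}$. Estimate (1.3) guarantees the reduction after about $2.8\cdot10^7s$ iterations, and (2.6) after about $2.8\cdot10^4s$. The lower bound is about $1.8\cdot10^4s$.

## 5. OBSERVATIONS AND REMARKS

Under the stronger assumption (1.4), the factor $1-\delta$ is achieved by an explicit polynomial of extragradient type.

**Theorem 5.1.** *If $B$ satisfies (1.4), then $\|I-(1+\delta)B+B^2\|\le1-\delta$.*

*Proof*

Put $P=I-(1+\delta)B+B^2$. Comparing the coefficients of $(B^H)^jB^l$ shows that

$$(1-\delta)^2I-P^HP=(B-\delta I)^H(I-B^HB)(B-\delta I)+(I-B)^H(B+B^H-2\delta I)(I-B).$$

Both terms on the right are positive semidefinite. ∎

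*Remark 1*

Suppose that the Hermitian part of $A$ has least eigenvalue $\alpha>0$. Then one cycle of GMRES(2) multiplies the residual norm by at most $1-\alpha/\|A\|$, and this is sharp by Theorem 4.1. Elman's estimate for two steps is $1-(\alpha/\|A\|)^2$.

*Remark 2*

Theorem 2.1 has no direct counterpart for $\|p(A)\|$, since the examples of Reference [13] rule it out already for $k=1$. Theorem 3.1 shows that a single polynomial nevertheless achieves the optimal asymptotic factor. For small $\delta$, it gives $\|p(A)\|<1$ at a degree of order $s^2\delta^{-1}\log(s/\delta)$, independently of $n$.

*Remark 3*

When (1.4) holds with the same $\delta$, and in particular for $s=1$, the known estimate (1.6) has a much better constant than (3.9). The new content of Theorem 3.1 is that (1.4) is not needed. We have not optimized $K$, and Theorem 2.1 is the useful estimate for moderate restarts. We do not know the exact value of $\rho_m(s,\delta)$ for $m\ge3s$, or whether $\rho_m(s,\delta)/\gamma^{\lfloor m/s\rfloor}$ is bounded by an absolute constant.
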